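# Inertia Conducts Heat: How Parameter-wise Momentum Changes Minima Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Inertia (Adai) gives every parameter its own momentum coefficient, on the premise that this preserves the preference of SGD for flat minima. That premise was analyzed one Hessian eigendirection at a time, whereas Adai attaches inertia to coordinates. We ask what happens when the two bases differ. We prove that inertia then carries gradient noise from sharp directions into flat ones. Every mass matrix that does not commute with the Hessian strictly lowers the stationary loss, and none speeds up escape from a quadratic valley. For the discrete Adai iteration at small learning rate, we obtain the exact exponent of the mean escape time. In dimension $n$ it lies between $1$ and $\sqrt n$ times that of SGD, and the upper bound is asymptotically attained. Adai can therefore stay exponentially longer in a valley that is almost $\sqrt n$ times sharper in every direction. We also derive the drift of Adai along a manifold of minima, and give a loss on which it moves to the sharpest minima while SGD moves to the flattest.

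## 1. Introduction

Xie et al. (2022) proposed Adai as a way to gain the speed of adaptive methods without losing the flat minima of SGD. Adai keeps one learning rate and makes the momentum coefficient parameter-wise. In the associated Langevin equation, this changes the mass and leaves the friction alone. Their Proposition 4 concludes that Adai and SGD have the same escape exponent.

For a scalar momentum coefficient, there is much support for conclusions of this kind. To leading order in the effective learning rate, momentum does not change the stationary fluctuations on a quadratic (Mandt et al., 2017; Yaida, 2019). Liu et al. (2021) solved the discrete problem, allowing a matrix learning rate but keeping the momentum scalar. Along a manifold of minima, SGD with label noise reduces the Hessian trace (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022), and so does SGD with scalar momentum (Cowsik et al., 2022; Wang et al., 2024). Adaptive learning rates are known to change this regularizer (Li et al., 2025; Zhang et al., 2026). However, a parameter-wise mass is diagonal in the coordinates, and the Hessian usually is not. The argument of Xie et al. (2022) treats them as simultaneously diagonal, and their escape experiment uses a separable function, for which this is true. We know of no analysis of the general case. Our question is:

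*When inertia and curvature have different axes, in which direction, and by how much, does inertia change minima selection?*

We make three contributions, summarized in Table 1. **1)** We prove a cooling law for every mass matrix and determine exactly when inertia is neutral. **2)** We compute the escape exponent of Adai, including its clipping and its random momentum coefficients, and find its worst case in terms of dimension and inertia. **3)** We derive the drift of Adai along a manifold of minima and show that it can reverse the selection made by SGD.

**Table 1.** Scalar versus adaptive inertia at small learning rate.

| | SGD, scalar Momentum | Adai |
|---|---|---|
| Mean escape time | $\tau$ | $\tau^{\mathcal R+o(1)}$, $1\le\mathcal R\le\sqrt n$ |
| Sharpness ratio that ensures faster escape | above $1$ | above $\sqrt n$ (asymptotically optimal) |
| Quantity reduced along minima | $\sum_iH_{ii}$ | $\sum_iH_{ii}^2$ (one output, large inertia, no clipping) |

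Section 2 sets up the dynamics. Section 3 treats a general mass matrix. Section 4 studies escape under Adai, and Section 5 its motion along minima. Section 6 concludes. All proofs are in Appendix A.

## 2. Inertia and Diffusion

### 2.1 Prerequisites for Adai

Let $\theta\in\mathbb R^n$ be the parameters, $\eta$ the learning rate, $B$ the batch size and $g_t$ the stochastic gradient at $\theta_t$. Write $\delta=1-\beta_2$, and let $\bar v$ be the mean of the entries of $v$. With entrywise operations, Adai is

$$
\begin{aligned}
v_t&=(1-\delta)v_{t-1}+\delta g_t^2, & 1-\beta_{1,t}&=\mathrm{Clip}(\beta_0v_t/\bar v_t,\ \epsilon,\ 1),\\
m_t&=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t, & \theta_{t+1}&=\theta_t-\eta m_t.
\end{aligned}\tag{1}
$$

The bias correction of $v_t$ cancels in $v_t/\bar v_t$. We study the late phase of training and omit the bias correction of $m_t$, which tends to one geometrically.

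Following Xie et al. (2022), the mass matrix is $M_t=\eta\,\mathrm{Diag}(1-\beta_{1,t})^{-1}$. Their Langevin description corresponds to small steps at fixed mass.

**Assumption 1 (Finite Inertia).** We let $\eta\to0$ with $\beta_0=\eta/\mu$ and $\epsilon=\beta_0/\kappa$, where $\mu>0$, $\kappa>1$ and $B$ are fixed.

For $\eta\le\mu/n$ the upper clip is inactive, and

$$
M_t=M(v_t),\qquad M(v)=\mu\,\mathrm{Diag}\big(\min\{\bar v/v_i,\ \kappa\}\big).\tag{2}
$$

The map $M(\cdot)$ is scale invariant and locally Lipschitz away from $0$, with entries in $[\mu/n,\mu\kappa]$. For a Hessian $H$ we put $M_H=M(\operatorname{diag}H)$. The CIFAR hyperparameters of Xie et al. (2022) correspond to $\mu=10$ and $\kappa=100$. *Momentum with mass $M$* means (1) with the constant coefficient $1-\beta_1=\eta\operatorname{diag}(M^{-1})$, for diagonal $M$.

### 2.2 Diffusion near Minima

We use the local model of Xie et al. (2021; 2022), in which the noise covariance is proportional to the Hessian.

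**Assumption 2 (Quadratic Valley).** $L(\theta)=\frac12\theta^\top H\theta$ with $H\succ0$, and $g_t=H\theta_t+\xi_t$ with independent $\xi_t\sim\mathcal N(0,H/B)$.

For a mass matrix $M\succ0$, the Langevin equation is

$$
M\ddot\theta+\dot\theta+H\theta=\sqrt{\eta/B}\,H^{1/2}\dot W.\tag{3}
$$

Write $\langle F\rangle=\frac1\pi\int_{\mathbb R}F(\omega)\,d\omega$, and define

$$
G(\omega)=(H-\omega^2M+i\omega I)^{-1},\qquad S(H,M)=\langle GHG^*\rangle,\qquad \Theta=H^{1/2}SH^{1/2}.\tag{4}
$$

The stationary covariance of (3) is $\frac{\eta}{2B}S$, and its stationary loss is $\frac\eta{4B}\operatorname{tr}\Theta$. Without inertia, $S=I$ and $\Theta=H$. We call

$$
\lambda_{\rm eff}(H,M)=\lambda_{\max}(\Theta)
$$

the *effective sharpness*. The eigenvalues of $H$ are denoted by $\lambda_1\ge\dots\ge\lambda_n$, and the extreme eigenvalues of $M$ by $M_{\min}$ and $M_{\max}$.

## 3. Analysis of Parameter-wise Inertia

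**Inertia cools minima.** The first result holds at every size of the mass, whether or not it is diagonal.

**Theorem 1 (Inertia Cools Minima).** *Let $H,M\succ0$.*

1. *For each $k$, the sum of the $k$ largest eigenvalues of $\Theta$ is at most $\lambda_1+\dots+\lambda_k$.*
2. *We have*
$$\operatorname{tr}H-\operatorname{tr}\Theta=\tfrac12\big\langle\|HG-GH\|_F^2\big\rangle.$$
*This vanishes if and only if $HM=MH$, and then $S=I$.*
3. *$\lambda_{\rm eff}=\lambda_1$ if and only if the top eigenspace of $H$ contains an eigenvector of $M$.*
4. *$\operatorname{tr}S=n$, and $M_{\min}M^{-1}\preceq S\preceq M_{\max}M^{-1}$.*

The proof is in Appendix A.1. A diagonal mass commutes with $H$ only if coupled parameters have equal masses. Moreover, if $\lambda_1$ is simple and its eigenvector has no zero entry, then *every* non-scalar diagonal mass gives $\lambda_{\rm eff}<\lambda_1$. Thus no genuinely parameter-wise choice of inertia is neutral at a generic minimum.

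**The mechanism.** In an eigenbasis of $H$, the proof gives

$$
\Theta_{ii}=\sum_j\lambda_iW_{ij}\,\lambda_j,\qquad W_{ij}=\langle|G_{ij}|^2\rangle=W_{ji},\qquad \sum_j\lambda_iW_{ij}=1.
$$

Eigendirection $j$ is attached to a heat bath whose temperature is proportional to $\lambda_j$. Under SGD the directions are insulated from one another. A non-commuting mass connects them, and each direction settles at an average of the bath temperatures. The total variance $\operatorname{tr}S$ is conserved, but it moves toward directions where it costs less loss.

Weights like $W_{ij}$ are familiar from heat conduction in harmonic lattices (Rieder et al., 1967; Casher & Lebowitz, 1971; Dhar & Roy, 2006). We borrow that viewpoint. Part 2 is an analogue of the positivity of entropy production.

## 4. Analysis of Adai Dynamics

**Adai escapes minima.** The mass of Adai is random and depends on the current gradient. We show that it can nevertheless be frozen over exponentially many steps. Fix a height $\Delta L>0$, and let $\tau=\min\{t:L(\theta_t)\ge\Delta L\}$.

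**Theorem 2 (Escape Exponent of Adai).** *Suppose Assumptions 1 and 2 hold and $\delta=o(\eta)$. Start (1) from $\theta_1=0$, $m_0=0$ and $v_0=\operatorname{diag}(H)/B$. Then*

$$
\lim_{\eta\to0}\eta\log\mathbb E\tau=\frac{2B\,\Delta L}{\lambda_{\rm eff}(H,M_H)},
$$

*and $\eta\log\tau$ has the same limit in probability. The same holds for Momentum with mass $M$, with $\lambda_{\rm eff}(H,M)$ in the denominator, and for SGD, with $\lambda_1$.*

The proof is in Appendix A.2. It follows that

$$
\mathbb E\tau_{\rm Adai}=(\mathbb E\tau_{\rm SGD})^{\mathcal R(H)+o(1)},\qquad \mathcal R(H)=\frac{\lambda_1}{\lambda_{\rm eff}(H,M_H)}.
$$

The within-valley calculation behind Proposition 4 of Xie et al. (2022) takes $S=I$, which would give $\mathcal R=1$. By Theorem 1, this fails generically.

**Adai compares minima.** Slowing every escape by the same power would not change which valleys are preferred. The next theorem shows how uneven the slowdown can be.

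**Theorem 3 (Square-Root Law).**

1. *For all $H\succ0$, $\mu>0$ and $\kappa>1$,*
$$1\le\mathcal R(H)\le\min\big\{\sqrt n,\ 1+\sqrt{\kappa\mu\lambda_1}\big\}.$$
2. *Let $n\ge2$, $\mu\ge1$ and $\kappa\ge2$. The supremum of $\mathcal R(H)$ over $H\succ0$ with $\lambda_1=1$ is at least $\frac1{32}\sqrt{\min\{n,\mu\}}$. Its lower limit as $n\to\infty$ is at least $(1+\sqrt\mu)^2/(1+2\sqrt\mu)$.*
3. *Let $\kappa\ge2$. For each large $n$ there are $H^\sharp,H^\flat\succ0$ with*
$$H^\sharp\succeq(1-o(1))\sqrt n\,H^\flat\qquad(n\to\infty)$$
*such that $\lambda_{\rm eff}(H^\sharp,M_{H^\sharp})<\lambda_{\rm eff}(H^\flat,M_{H^\flat})$ for all sufficiently large $\mu$. In particular, $\mathcal R(H^\sharp)\ge(1-o(1))\sqrt n$.*

The proof is in Appendix A.3. For fixed $\kappa\ge2$ and $\mu\lambda_1\ge1$, the worst case of $\mathcal R$ therefore has order $\sqrt{\min\{n,\mu\lambda_1\}}$. The effect does not need extreme inertia. At $\mu\lambda_1=10$, the exponent can already be more than $2.3$ times that of SGD.

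Parts 1 and 3 give the exact resolution with which Adai detects sharpness. Consider two valleys of equal height. If their top eigenvalues differ by a factor larger than $\sqrt n$, Adai leaves the sharper one exponentially faster. Just below that factor, it may remain exponentially longer in the valley that is sharper in every direction. This reversal holds for every notion of sharpness that is increasing in the Hessian.

## 5. Adai near Manifolds of Minima

Overparameterized models have manifolds of minima, along which selection occurs without any barrier. The same matrix $S$ governs this motion.

**Assumption 3 (Label Noise).** $L=\frac12|f|^2$, where $f:\mathbb R^n\to\mathbb R^\ell$ is smooth near the compact set $\Gamma=f^{-1}(0)$, and its Jacobian $J$ has rank $\ell$ on $\Gamma$. The gradients are $g_t=J(\theta_t)^\top(f(\theta_t)+\xi_t)$, with $\xi_t$ independent and uniform on $\{\pm B^{-1/2}\}^\ell$.

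On $\Gamma$, the Hessian is $H=J^\top J$ and the noise covariance is again $H/B$. The integral defining $S$ remains finite. Let $P_y$ be the projection onto the tangent space at $y\in\Gamma$, and write $\nabla^3L[S]=\sum_{jk}S_{jk}\partial_j\partial_k\nabla L$.

**Theorem 4 (Adai Drifts along Minima).** *Suppose Assumptions 1 and 3 hold and $\eta^2\ll\delta\ll\eta^{3/2}$. Start (1) from $\theta_1=y_0\in\Gamma$, $m_0=0$ and $v_0=\operatorname{diag}(H(y_0))/B$. Then $\theta_{\lceil s/\eta^2\rceil}$ converges in probability, uniformly on bounded intervals of $s$, to the solution of*

$$
\dot y=-\frac1{4B}P_y\nabla^3L(y)\big[S(H(y),M_{H(y)})\big],\qquad y(0)=y_0.\tag{5}
$$

*For Momentum with mass $M$, replace $M_{H(y)}$ by $M$. If $M$ is scalar, the right side is $-\frac1{4B}\nabla_\Gamma\operatorname{tr}H$.*

The proof is in Appendix A.4. The scalar flow is that of SGD (Li et al., 2022). Wang et al. (2024) obtained it for scalar momentum with $1-\beta_1\asymp\eta^\alpha$ and $\alpha<1$. Theorem 4 is at $\alpha=1$, where the mass survives in the limit.

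**The sharpness that Adai reduces.** With one output and large inertia, the flow is explicit.

**Proposition 1 (Large Inertia).** *Let $\ell=1$. As $\mu\to\infty$ with $\kappa$ fixed, the vector field (5) converges uniformly on $\Gamma$ to a Lipschitz field. Wherever $H_{ii}\ge\operatorname{tr}H/(n\kappa)$ for all $i$, the limit is*

$$
-\frac1{8B}\,\frac{\sum_iH_{ii}^2}{\sum_iH_{ii}^3}\ \nabla_\Gamma\sum_iH_{ii}^2.
$$

For comparison, SGD reduces $\sum_iH_{ii}$ and Adam reduces $\sum_iH_{ii}^{1/2}$ (Li et al., 2025). Adaptive inertia moves the exponent in the opposite direction from adaptive learning rates. It favors spreading curvature over many coordinates, even when this increases the total.

**Theorem 5 (Adai Can Select the Sharpest Minima).** *In the setting of Theorem 4, let $n\ge2$, $0<a<1$ and*

$$f(\theta)=(\|\theta\|_2-1)\,\|\theta\|_4^{-a}.$$

*Then $\Gamma$ is the unit sphere, and the only nonzero Hessian eigenvalue ranges over $[1,n^{a/2}]$ on $\Gamma$. Suppose $y_0$ has a unique coordinate of largest modulus, and $ny_{0,i}^2\ge1/\kappa$ for all $i$.*

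*Fix $\varepsilon>0$. Take $s$ sufficiently large, then $\mu$ sufficiently large, then $\eta$ sufficiently small. With probability at least $1-\varepsilon$, at step $\lceil s/\eta^2\rceil$:*

- *Adai is within $\varepsilon$ of a minimum of the largest sharpness, $n^{a/2}$;*
- *Momentum with a given scalar mass is within $\varepsilon$ of a minimum of the smallest sharpness, $1$.*

Both results are proved in Appendix A.5.

## 6. Conclusion

Parameter-wise inertia cannot in general be disentangled from minima selection. It is neutral exactly when the mass commutes with the Hessian. Otherwise it lowers the stationary loss, and generically it lengthens escape times exponentially. For Adai, the distortion can reach a factor $\sqrt n$ in the exponent and can reverse the choice between flat and sharp minima. Assigning inertia to Hessian eigendirections would remove the effect in a quadratic valley.

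Our statements about the discrete algorithm are limits as $\eta\to0$ with a slowly updated second moment. Theorem 2 concerns exit from a quadratic valley and does not model the crossing of a saddle. We report no experiments, and the results do not dispute the empirical performance of Adai. They show that it cannot be explained in general by an equivalence with the minima selection of SGD.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

If $(s^2M+sI+H)u=0$ with $u\ne0$, then $s^2u^*Mu+s|u|^2+u^*Hu=0$. The coefficients are positive, so $\operatorname{Re}s<0$ and (3) is stable.

**Lemma 1.** *The matrix $G$ is symmetric and normal, and*

$$
\langle GG^*\rangle=H^{-1},\qquad\langle\omega^2GG^*\rangle=M^{-1},\qquad S=\langle\omega^2GMG^*\rangle.
$$

*Proof.* The inverse of $G$ is a real symmetric matrix plus an imaginary multiple of $I$. This gives symmetry and normality.

Replace the right side of (3) by $\sqrt2\,\dot W$. The Gibbs law, with position covariance $H^{-1}$ and velocity covariance $M^{-1}$, is then stationary. Parseval's identity gives the first two formulas.

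Finally, $G(H-\omega^2M)G^*=\frac12(G+G^*)$. The function $G$ is analytic in the closed lower half-plane and is $O(|\omega|^{-2})$, so $\langle G\rangle=0$. This gives the third formula. ∎

**Part 4.** By normality, $\operatorname{tr}S=\operatorname{tr}(H\langle G^*G\rangle)=n$. Inserting $M_{\min}I\preceq M\preceq M_{\max}I$ into the third formula gives the matrix bounds.

**Parts 1 and 2.** Define $\Phi(X)=H^{1/2}\langle GXG^*\rangle H^{1/2}$. This map preserves positive semidefiniteness, with $\Phi(I)=I$ and $\Phi(H)=\Theta$.

In a real orthonormal eigenbasis of $H$, put $W_{ij}=\langle|G_{ij}|^2\rangle$. By Lemma 1, $W$ is symmetric and $\sum_jW_{ij}=1/\lambda_i$. Hence, for any function $\varphi$,

$$
\begin{aligned}
\operatorname{tr}\varphi(H)-\operatorname{tr}\Phi(\varphi(H))&=\sum_{i,j}\lambda_iW_{ij}\big(\varphi(\lambda_i)-\varphi(\lambda_j)\big)\\
&=\frac12\sum_{i,j}W_{ij}(\lambda_i-\lambda_j)\big(\varphi(\lambda_i)-\varphi(\lambda_j)\big).
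\end{aligned}\tag{6}
$$

Taking $\varphi(x)=x$ gives the identity in Part 2. It vanishes exactly when $H$ commutes with every $G(\omega)$, that is, with $M$. In that case $S=H\langle GG^*\rangle=I$.

Now take $\varphi(x)=(x-\lambda_k)_+$. Since $\varphi$ is nondecreasing, (6) is nonnegative. Also $\Theta\preceq\lambda_kI+\Phi(\varphi(H))$. The sum of the $k$ largest eigenvalues of $\Theta$ is therefore at most

$$
k\lambda_k+\operatorname{tr}\Phi(\varphi(H))\le k\lambda_k+\operatorname{tr}\varphi(H)=\lambda_1+\dots+\lambda_k.
$$

**Part 3.** Let $E_1$ be the complexified top eigenspace of $H$. We have $\lambda_1I-\Theta=\Phi(\lambda_1I-H)$. This matrix is singular exactly when some $w\ne0$ satisfies $u(\omega):=G(\omega)^*w\in E_1$ for all $\omega$. An eigenvector of $M$ in $E_1$ is such a $w$.

Conversely, given such a $w$, let $V\subseteq E_1$ be the span of the vectors $u(\omega)$. Then $w=\lambda_1u(0)\in V$, and

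$$\omega^2Mu(\omega)=(\lambda_1-i\omega)u(\omega)-w\in V.$$

By continuity at $\omega=0$, the space $V$ is invariant under $M$, so it contains an eigenvector of $M$. Its real or imaginary part is a real one. ∎

### A.2 Proof of Theorem 2

Put $p_t=M_tm_t$ and $\theta_0=\theta_1$. The update (1) reads $M_t(m_t-m_{t-1})=\eta(g_t-m_{t-1})$. Therefore

$$
\theta_t=\theta_{t-1}-\eta M_{t-1}^{-1}p_{t-1},\qquad p_t=p_{t-1}+\eta\big(g_t-M_{t-1}^{-1}p_{t-1}\big)+\rho_t,\tag{7}
$$

where $\rho_t=(M_t-M_{t-1})m_{t-1}$. Under Assumption 2, the state $X_t=(\theta_t,p_t)$ satisfies

$$
X_t=F(M_{t-1})X_{t-1}+(0,\ \eta\xi_t+\rho_t),
$$

$$
F(M)=I+\eta A(M)+O(\eta^2),\qquad A(M)=\begin{pmatrix}0&-M^{-1}\\H&-M^{-1}\end{pmatrix}.
$$

Let $v_*=\operatorname{diag}(H)/B$. The matrix $A(M_H)$ is stable. We can thus choose a Euclidean norm and constants $c,r_0>0$ such that, for small $\eta$ and $|v-v_*|\le2r_0$,

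$$
\|F(M(v))\|\le1-c\eta,\qquad \|F(M(v))-F(M_H)\|\le C\eta|v-v_*|,
$$

and $M(\cdot)$ is Lipschitz on this ball. Let $X_t^*=(\theta_t^*,p_t^*)$ be Momentum with mass $M_H$, driven by the same noise.

**Lemma 2 (Freezing the Mass).** *For all $K,\varepsilon'>0$ and all sufficiently small $\eta$,*

$$\mathbb P\Big(\max_{t\le e^{K/\eta}}|X_t-X_t^*|>\varepsilon'\Big)\le e^{-K/\eta}.$$

*Proof.* Define the commuting convolution operators

$$
(\mathcal Kx)_t=\sum_{s=1}^t\eta(1-c\eta)^{t-s}x_s,\qquad(\mathcal Ax)_t=\sum_{s=1}^t\delta(1-\delta)^{t-s}x_s.
$$

Put $v_t^0=(1-\delta)^tv_*+(\mathcal A\xi^2)_t$, which has mean $v_*$. Consider the event that, for all $t\le e^{K/\eta}$,

$$
|X_t^*|\le R,\qquad(\mathcal K|\xi|^2)_t\le R,\qquad(\mathcal A|X^*|)_t\le\varepsilon,\qquad|v_t^0-v_*|\le\varepsilon.\tag{8}
$$

*Step I: the event is likely.* A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2\Lambda^2)}$ (Boucheron et al., 2013, Theorem 5.6). As functions of the standardized noise:

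- $|X_t^*|$ and $(\mathcal K|\xi|^2)_t^{1/2}$ are $C\sqrt\eta$-Lipschitz, with bounded means.
- $(\mathcal A|X^*|)_t$ is $C\sqrt\delta$-Lipschitz, with mean $O(\sqrt\eta)$. Here we use $(\mathcal Ax)_t\le\sqrt\delta\|x\|_{\ell^2}$ and Young's inequality $\|X^*\|_{\ell^2}\le C\|\xi\|_{\ell^2}$.
- $(v_{t,i}^0)^{1/2}$ is $C\sqrt\delta$-Lipschitz. Its variance is thus $O(\delta)$, and its mean is $v_{*,i}^{1/2}+O(\delta)$.

Recall that $\delta=o(\eta)$. A union bound gives $R=R(K)$ such that, for each fixed $\varepsilon>0$ and small $\eta$, (8) fails with probability at most $e^{-K/\eta}$.

*Step II: comparison on this event.* Constants $C_R$ below do not depend on $\varepsilon$, $\eta$ or $t$. Put $e_t=X_t-X_t^*$. Assume inductively that $|e_s|\le1$ and $|v_s-v_*|\le r_0$ for $s<t$. For $s\le t$,

$$|v_s-v_{s-1}|\le C_R\delta(1+|\xi_s|^2)\le C_R\delta/\eta=o(1).$$

Hence $|\rho_s|\le C_R\delta(1+|\xi_s|^2)$. Subtract the two recursions:

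$$e_s=F(M_{s-1})e_{s-1}+\big(F(M_{s-1})-F(M_H)\big)X_{s-1}^*+(0,\rho_s).$$

Iterating and using (8), we obtain

$$
|e_s|\le C\,\mathcal K\big(|v_{\cdot-1}-v_*|\,|X^*_{\cdot-1}|\big)_s+C_R\delta/\eta,\qquad s\le t.\tag{9}
$$

In particular, $|e_s|\le C_R$. Apply $\mathcal A$ to (9) and commute it with $\mathcal K$. For small $\eta$ this gives $(\mathcal A|e|)_s\le C\varepsilon$, and hence $(\mathcal A|\theta|^2)_s\le C_R\varepsilon$. The triangle inequality in weighted $\ell^2$ now gives

$$
\big|v_{s,i}^{1/2}-(v^0_{s,i})^{1/2}\big|\le\big(\mathcal A(H\theta)_i^2\big)_s^{1/2}\le C_R\sqrt\varepsilon.
$$

Thus $|v_s-v_*|\le C_R\sqrt\varepsilon$ for $s\le t$. Returning to (9), we get $|e_t|\le C_R\sqrt\varepsilon$. A small enough $\varepsilon$ closes the induction and proves the lemma. ∎

**The exponent in probability.** Put $\mathcal E=2B\Delta L/\lambda_{\rm eff}$ and $x=\sqrt{2\Delta L}$. With $N=\mathrm{Diag}(0,H/B)$, the covariance of $X_t^*$ is $\eta^2\sum_{k<t}F^kN(F^k)^\top$. It increases with $t$. For $t\ge\eta^{-2}$, it equals

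$$\eta\int_0^\infty e^{sA}Ne^{sA^\top}ds+o(\eta).$$

The position block of the integral is $S/(2B)$. So $H^{1/2}\theta_t^*$ is a centered Gaussian whose covariance increases to $\frac\eta{2B}(\Theta+o(1))$.

Fix $\gamma>0$. For small $\varepsilon$ and $\eta$, uniformly in $t$,

$$\mathbb P(|H^{1/2}\theta_t^*|\ge x-\varepsilon)\le e^{-(\mathcal E-\gamma/2)/\eta}.$$

A union bound and Lemma 2 give $\mathbb P(\tau\le e^{(\mathcal E-\gamma)/\eta})\to0$.

For the other direction, let $w$ be a unit top eigenvector of $\Theta$, and divide time into blocks of $\lceil\eta^{-2}\rceil$ steps. Given the past, $w^\top H^{1/2}\theta^*$ at the end of the next block is Gaussian with variance $\frac\eta{2B}(\lambda_{\rm eff}+o(1))$. Whatever its mean, its modulus exceeds $x+\varepsilon$ with probability at least $e^{-(\mathcal E+\gamma/2)/\eta}$. By Lemma 2, for every $K>\mathcal E+\gamma$ and small $\eta$,

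$$
\mathbb P\big(\tau>e^{(\mathcal E+\gamma)/\eta}\big)\le\exp\big(-e^{\gamma/(3\eta)}\big)+e^{-K/\eta}.\tag{10}
$$

**The exponent of the mean.** The lower bound follows from convergence in probability. For the upper bound, start from any state inside the valley, and let $\sigma\in\{\pm1\}$ be the sign of the first coordinate of the momentum buffer, chosen arbitrarily if it is zero.

While the iterate is in the valley, each step has conditional probability at least some $q>0$ of $\sigma g_{t,1}\ge1$. After $j$ consecutive such steps, $\sigma m_{t,1}\ge1-(1-\epsilon)^j$. After $k$ of them, the first parameter has moved by at least $\eta(k-1/\epsilon)=\eta k-\mu\kappa$. For $k=\lceil C/\eta\rceil$, this exceeds the diameter of the valley.

So every block of $k$ steps produces an exit with probability at least $q^k$, and $\mathbb E\tau^2\le e^{C'/\eta}$. Cauchy–Schwarz and (10), with $K>C'$, give $\mathbb E\tau\le e^{(\mathcal E+\gamma)/\eta}+o(1)$.

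For Momentum and SGD, Lemma 2 is not needed. The remaining argument is the same, with limiting covariance $\frac\eta{2B}(I+o(1))$ for SGD. ∎

### A.3 Proof of Theorem 3

**Part 1.** The bound $\mathcal R\ge1$ follows from Theorem 1. Let $w$ be a unit top eigenvector of $H$. Let $D$ be the diagonal part of $H$, and $d_*=\max_iH_{ii}$.

By (2), $M_{\min}M_H^{-1}\succeq D/d_*$. Theorem 1(4) gives $\lambda_{\rm eff}\ge\Lambda/d_*$, where

$$\Lambda=\lambda_{\max}(H^{1/2}DH^{1/2})=\lambda_{\max}(D^{1/2}HD^{1/2}).$$

The second expression gives $\Lambda\ge d_*^2$. Since $H_{ii}\ge\lambda_1w_i^2$, the first gives

$$\Lambda\ge\lambda_1\sum_iH_{ii}w_i^2\ge\lambda_1^2\sum_iw_i^4\ge\lambda_1^2/n.$$

Thus $\lambda_{\rm eff}\ge\sqrt\Lambda\ge\lambda_1/\sqrt n$.

For the other bound, let $\Psi(t)$ have Laplace transform $H^{1/2}(s^2M+sI+H)^{-1}H^{1/2}$. By Parseval, $\Theta=2\int_0^\infty\Psi\Psi^\top dt$. Choose $s>0$ with $M_{\max}s^2+s=\lambda_1$. Then $s^2M+sI+H\preceq2\lambda_1I$, and Cauchy–Schwarz gives

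$$
\frac14\le\Big(\int_0^\infty e^{-st}\,w^\top\Psi(t)w\,dt\Big)^2\le\frac{w^\top\Theta w}{4s}.
$$

Hence $\mathcal R\le\lambda_1/s=1+M_{\max}s\le1+\sqrt{M_{\max}\lambda_1}$. Finally, $M_{\max}\le\kappa\mu$.

**Part 2.** We first solve the two-dimensional problem. Write $M=\begin{pmatrix}a&b\\b&c\end{pmatrix}$ in an eigenbasis of $H$, and put $t=\lambda_1+\lambda_2$. Then $|G_{12}|=|b|\omega^2/|\chi(i\omega)|$, where

$$
\chi(s)=(ac-b^2)s^4+(a+c)s^3+(a\lambda_2+c\lambda_1+1)s^2+ts+\lambda_1\lambda_2.
$$

For a stable quartic $\chi=\sum_jc_js^j$ with positive coefficients, the standard integral (Gradshteyn & Ryzhik, 2007, §3.112) is

$$\big\langle\omega^4/|\chi(i\omega)|^2\big\rangle=\frac{c_1}{c_1c_2c_3-c_0c_3^2-c_1^2c_4}.$$

Substitution in (6) yields

$$
\operatorname{tr}\Theta=t-\frac{t\,b^2(\lambda_1-\lambda_2)^2}{t(a+c)+t^2b^2+(a\lambda_2-c\lambda_1)^2}.\tag{11}
$$

Now let $\nu=\min\{n,\mu\}$ and $\alpha=1/(1+\sqrt\nu)$. Take a unit vector $h$ with first entry $\sqrt\alpha$ and all other entries equal and positive. Let $H=(1-\zeta)hh^\top+\zeta I$.

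The plane spanned by $e_1$ and $h$ is invariant under $H$ and $M_H$. On its orthogonal complement both matrices are scalar, so $\Theta=\zeta I$ there. As $\zeta\to0$, the two masses tend to

$$
\mu_1=\frac\mu{n\alpha},\qquad\mu_2=\frac{\mu(n-1)}{n(1-\alpha)}.
$$

Both are at most $2\mu$, so the clip does not alter them. On the plane, in this limit,

$$a+c=\mu_1+\mu_2,\qquad c=(1-\alpha)\mu_1+\alpha\mu_2,\qquad b^2+c^2=(1-\alpha)\mu_1^2+\alpha\mu_2^2.$$

Bounding the top eigenvalue on the plane by the trace (11), we get

$$
\liminf_{\zeta\to0}\mathcal R(H)\ge\frac{\mu_1+\mu_2+(1-\alpha)\mu_1^2+\alpha\mu_2^2}{\mu_1+\mu_2+\big((1-\alpha)\mu_1+\alpha\mu_2\big)^2}.\tag{12}
$$

Here $(1-\alpha)\mu_1+\alpha\mu_2\le\mu(\sqrt\nu/n+1/\sqrt\nu)\le2\mu/\sqrt\nu$. The denominator is thus at most $4\mu+4\mu^2/\nu\le8\mu^2/\nu$. The numerator is at least $\alpha\mu_2^2\ge\mu^2/(4\sqrt\nu)$. This gives the bound $\sqrt\nu/32$.

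As $n\to\infty$, we have $\mu_1\to0$ and $\mu_2\to\sqrt\mu(1+\sqrt\mu)$. Then (12) tends to $(1+\sqrt\mu)^2/(1+2\sqrt\mu)$.

**Part 3.** We use the weak-friction limit familiar from harmonic chains (Matsuda & Ishii, 1970), and include a proof.

**Lemma 3.** *Suppose $M_0^{-1/2}HM_0^{-1/2}$ has distinct positive eigenvalues $\omega_j^2$, with orthonormal eigenvectors $w_j$. For $M=\mu M_0$ and $\mu\to\infty$, the eigenvalues of $\Theta$ converge to the numbers $\omega_j^2/(w_j^\top M_0^{-1}w_j)$.*

*Proof.* Let $U=M_0^{-1/2}[w_1,\dots,w_n]$, $\Omega=\mathrm{Diag}(\omega_j)$ and $\Xi=U^\top U$. Normalize $\eta/(2B)=1$ and write $\theta=Uy$. Equation (3) becomes

$$\mu\ddot y+\Xi\dot y+\Omega^2y=\sqrt2\,\Omega\dot W.$$

The stationary moments $Y=\mathbb Eyy^\top$, $Z=\mathbb Ey\dot y^\top$ and $V=\mu\,\mathbb E\dot y\dot y^\top$ satisfy

$$
Z^\top=-Z,\qquad V=Y\Omega^2+Z\Xi,\qquad\Xi V+V\Xi+\mu(\Omega^2Z-Z\Omega^2)=2\Omega^2.
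$$

The diagonal of the last equation gives $(\Xi V)_{jj}=\omega_j^2$, so $V$ is bounded. The matrix $Y$ is bounded because $\operatorname{tr}S=n$. Cauchy–Schwarz then gives $Z=O(\mu^{-1/2})$.

At any limit point, $V=Y\Omega^2$ is symmetric, so $Y$ is diagonal. Consequently $\Xi_{jj}Y_{jj}=1$. The eigenvalues of $\Theta$ are those of $Y\Omega^2$. ∎

Set

$$k=\lfloor\sqrt n\rfloor,\qquad N=n-k,\qquad\zeta=n^{-2},\qquad d=\frac{1+(N-1)\zeta}N.$$

Let $\bar e=N^{-1/2}(e_1+\dots+e_N)$, and let $E$ have the ordered basis $(\bar e,e_{N+1},\dots,e_n)$. Define $H^0$ to act as $1$ on $\bar e$, as $\sqrt d$ on $e_{N+1},\dots,e_n$, and as $\zeta$ on $E^\perp$. Its diagonal part $D$ has $N$ entries $d$ and $k$ entries $\sqrt d$. The key property is the resonance

$$D^{1/2}H^0D^{1/2}=dI\quad\text{on }E.$$

Let $T$ be the adjacency matrix of the path on the basis of $E$, extended by zero on $E^\perp$. Put

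$$
H^\sharp=H^0+\frac dn\,D^{-1/2}TD^{-1/2}.
$$

The matrix $T$ has zero diagonal in the standard basis and norm less than $2$. So $H^\sharp$ has diagonal part $D$, and $H^\sharp\succeq(1-2/n)H^0$. The mean diagonal entry is at most $d(1+k\sqrt N/n)\le2d$. Hence the clip is inactive, and the mass is a fixed multiple of $\mu D^{-1}$.

On $E^\perp$ we have $\Theta=\zeta I$. On $E$, apply Lemma 3 with $M_0=D^{-1}$. The relevant matrix is $d(I+T/n)$. Its eigenvalues are distinct and at most $d(1+2/n)$. Its eigenvectors have entries $\sqrt{2/(k+2)}\sin(jl\pi/(k+2))$. Each therefore has squared weight at most $2/(k+2)$ on $\bar e$, so $w_j^\top Dw_j\ge\sqrt d\,k/(k+2)$. We conclude that

$$
\lim_{\mu\to\infty}\lambda_{\rm eff}(H^\sharp,M_{H^\sharp})\le b_n:=\Big(1+\frac2n\Big)\Big(1+\frac2k\Big)\sqrt d=\frac{1+o(1)}{\sqrt n}.
$$

Finally, let $H^\flat=(1+1/n)b_nH^0$. It commutes with its mass, so its effective sharpness is $(1+1/n)b_n>b_n$. Also $H^\sharp\succeq(1-o(1))\sqrt n\,H^\flat$. ∎

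### A.4 Proof of Theorem 4

We use the usual auxiliary iterate for momentum (see Wang et al., 2024) and a perturbed test function (Papanicolaou et al., 1977). By (7), $z_t=\theta_t-p_t$ satisfies

$$z_t=z_{t-1}-\eta g_t-\rho_t.$$

Let $\Pi$ be the nearest-point projection onto $\Gamma$. Put $y_t=\Pi(z_t)$ and $X_t=(f(\theta_t),p_t)$. Let $\sigma$ be the first time that $|X_t|>r_0$, for a small constant $r_0$. All estimates below are for $t\le\sigma$.

Up to this time the iterates remain in a tubular neighborhood of $\Gamma$, and $c\le|g_t|\le C$. Thus $v_t$ stays in a compact set away from zero, and $|\rho_t|\le C\delta|X_{t-1}|$. We abbreviate $X=X_{t-1}$, $y=y_{t-1}$, $M=M_{t-1}$ and $J=J(y)$. Note that $\theta_t$ is determined before $\xi_t$ is drawn.

**Step I: the fast variables.** Taylor expansion in (7) gives

$$
X_t=X+\eta AX+\eta\big(0,J(\theta_t)^\top\xi_t\big)+O\big(\eta|X|^2+\eta^{3/2}|X|\big),\tag{13}
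$$

$$
A=A(y,M)=\begin{pmatrix}0&-JM^{-1}\\J^\top&-M^{-1}\end{pmatrix}.
$$

Along the flow of $A$, the energy $\frac12|q|^2+\frac12p^\top M^{-1}p$ of $(q,p)$ has derivative $-|M^{-1}p|^2$. If $p\equiv0$, then $J^\top q=0$, so $q=0$. By LaSalle's principle, $A$ is stable. Solutions of its Lyapunov equations are therefore smooth in $(y,M)$ over the compact parameter set.

**Step II: the slow variable.** The map $\Pi$ is constant on normal fibers. Hence

$$D\Pi(z_{t-1})=\big(I+O(|X|)\big)P_y,\qquad D^2\Pi(y)[u,u]=0\ \text{ for normal }u.$$

Also $P_yJ(\theta_t)^\top=O(|X|)$ and $P_yH(y)=0$. Define $\Lambda(q,p)=J^+q+P_yp$, where $J^+$ is the pseudoinverse. Since $P_y(z_{t-1}-y)=0$,

$$\theta_t-y=\Lambda X+O(|X|^2+\eta|X|).$$

Expanding $\Pi(z_t)$ to second order, and using $\eta^2\ll\delta$, gives

$$
y_t-y=-\frac\eta2P_y\nabla^3L(y)\big[\Lambda X(\Lambda X)^\top\big]+\eta\zeta_t+O\big(\eta|X|^3+\delta|X|+\eta^3\big).\tag{14}
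$$

Here $\zeta_t=-D\Pi(z_{t-1})J(\theta_t)^\top\xi_t$ is a martingale difference with $|\zeta_t|\le C|X|$.

**Step III: moments.** Let $Q(y,M)$ be any smooth symmetric matrix function, and put $\phi_t=X_t^\top Q(y_t,M_t)X_t$. In one step, $Q$ changes by $O(\eta|X|+\delta)$. With $N=\mathrm{Diag}(0,H(y)/B)$, equation (13) gives

$$
\phi_t-\phi_{t-1}=\eta X^\top(A^\top Q+QA)X+\eta^2\operatorname{tr}(QN)+\zeta_t'+O\big(\eta(|X|+\sqrt\eta)^3\big),\tag{15}
$$

where $\zeta'_t$ is a martingale difference bounded by $C(\eta|X|+\eta^2)$.

First choose $Q\succ0$ with $A^\top Q+QA=-I$. For small $r_0$, the increment of $\phi$ has conditional mean at most $-c\eta\phi_{t-1}+C\eta^2$. Its modulus is at most $C\eta(\sqrt{\phi_{t-1}}+\eta)$. Expanding the cube and applying Young's inequality, we obtain

$$\mathbb E[\phi_t^3\mid\text{past}]\le(1-c'\eta)\phi_{t-1}^3+C\eta^4.$$

It follows that

$$
\mathbb E\big[|X_t|^6\,\mathbf 1_{t\le\sigma}\big]\le C\eta^3.\tag{16}
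$$

A union bound over $O(\eta^{-2})$ steps shows that, with probability tending to one, $\sigma$ is not reached and $\max_t|X_t|\to0$. In particular, $\theta_t-y_t\to0$ uniformly in probability.

**Step IV: averaging.** Write coordinate $j$ of the first term on the right of (14) as $\eta X^\top K_j(y)X$, with $K_j$ symmetric. Choose $Q_j$ with $A^\top Q_j+Q_jA=-K_j$, and add (15) to (14). The quadratic terms cancel, leaving the drift

$$\eta^2\operatorname{tr}(Q_jN)=\eta^2\operatorname{tr}(K_j\Sigma),\qquad\text{where }A\Sigma+\Sigma A^\top+N=0.$$

Sum over $O(\eta^{-2})$ steps and use (16). The martingale has second moment $O(\eta)$, so it vanishes uniformly by Doob's inequality. The remainders have total expected modulus $O(\sqrt\eta+\delta\eta^{-3/2})=o(1)$. The boundary terms $\phi_t$ vanish uniformly.

To identify the drift, note that $\Sigma$ is the stationary covariance of

$$dX=AX\,ds+(0,\ B^{-1/2}J^\top dW).$$

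For this process, $x=\Lambda X$ satisfies $\dot x=-M^{-1}p$ and $Jx=q$. Hence $M\ddot x+\dot x+Hx=-B^{-1/2}J^\top\dot W$. Parseval's identity gives $\Lambda\Sigma\Lambda^\top=S(H,M)/(2B)$. This also shows that $S$ is finite and smooth in $(y,M)$. The drift is therefore $\eta^2b(y,M)$, where

$$b(y,M)=-\tfrac1{4B}P_y\nabla^3L(y)[S(H(y),M)].$$

**Step V: the second moment.** Let $u_t=v_t-\operatorname{diag}(H(y_t))/B$, so that $u_0=0$. The conditional mean of $g_t^2$ is $\operatorname{diag}(H(y))/B+O(|X|)$. Together with (14), this gives

$$
u_t=(1-\delta)u_{t-1}+\zeta''_t+O\big(\delta|X|+\eta|X|^2+\eta^3\big),
$$

where $\zeta_t''$ is a martingale difference bounded by $C(\delta+\eta|X|)$. Iterating and using (16), we obtain

$$
\sup_t\mathbb E\big[|u_t|\mathbf 1_{t\le\sigma}\big]\le C\Big(\sqrt\delta+\sqrt{\eta^3/\delta}+\sqrt\eta+\eta^2/\delta\Big)\to0.
$$

We may thus replace $M_t$ by $M_{H(y_t)}$ in the summed drift. The resulting field is Lipschitz, and Gronwall's inequality proves (5). For a constant mass, $\rho_t=0$ and Step V is not needed.

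If $M$ is scalar, then $S=I-P_y$, by Theorem 1(2) on the range of $H$. For tangent vectors $e,u$, we have $u^\top(\partial_eH)u=2(Ju)^\top(\partial_eJ)u=0$. Hence $P_y\nabla^3L[P_y]=0$, and $P_y\nabla^3L[S]=\nabla_\Gamma\operatorname{tr}H$. ∎

### A.5 Proofs of Proposition 1 and Theorem 5

**Proposition 1.** Let $h=\nabla f$, so that $H=hh^\top$ on $\Gamma$. Put $\psi=(I+i\omega M)^{-1}h$. Direct multiplication gives

$$
Gh=\frac{\psi}{i\omega+h^\top\psi},\qquad\operatorname{Re}h^\top\psi=|\psi|^2.
$$

Thus $|Gh|^2=\operatorname{Re}\,(i\omega+h^\top\psi)^{-1}$. The function $(s+h^\top(I+sM)^{-1}h)^{-1}$ is analytic for $\operatorname{Re}s\ge0$ and is asymptotic to $1/s$. Closing the contour gives $\operatorname{tr}S=\langle|Gh|^2\rangle=1$.

We also have $|Gh|\le1/|\psi|\le C(1+\mu|\omega|)$. Frequencies $|\omega|\le\mu^{-3/4}$ therefore contribute $O(\mu^{-1/4})$ to $S$. At all other frequencies,

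$$\psi=(i\omega M)^{-1}\big(I+O(\mu^{-1/4})\big)h.$$

Consequently, uniformly on $\Gamma$,

$$
S=\frac{uu^\top}{|u|^2}+O(\mu^{-1/4}),\qquad u=\mu M_H^{-1}h.
$$

The vector $u$ is nonzero, independent of $\mu$, and Lipschitz on $\Gamma$. Where the clip is inactive, we may rescale it so that $u_i=h_i^3$. For a tangent vector $e$,

$$
e^\top\nabla^3L[uu^\top]=2(u^\top h)(u^\top\partial_eh)=\frac12\Big(\sum_ih_i^4\Big)\,\partial_e\sum_ih_i^4.
$$

Since $H_{ii}=h_i^2$, substitution in (5) gives the claim. ∎

**Theorem 5.** On the unit sphere, $h(y)=\|y\|_4^{-a}y$. Hence

$$
\operatorname{tr}H=\|y\|_4^{-2a},\qquad\sum_iH_{ii}^2=\|y\|_4^{4(1-a)}.
$$

The first quantity decreases with $\|y\|_4$, and the second increases. The scalar-mass flow and the unclipped flow of Proposition 1 thus have the form

$$
\dot y_i=\pm c(y)\,y_i\big(y_i^2-\|y\|_4^4\big).
$$

The sign is $+$ for scalar mass and $-$ for Adai. In each case $c$ is positive and continuous, hence bounded below. For both flows,

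$$
\frac d{ds}\log\frac{y_i^2}{y_j^2}=\pm2c(y)\,(y_i^2-y_j^2).
$$

With the sign $+$, the ratio of the largest squared coordinate to each other one increases, and its logarithm grows at a rate bounded below. The flow converges to a signed coordinate vector, which has sharpness $1$.

With the sign $-$, the quantity $\min_iy_i^2$ is nondecreasing, because $\|y\|_4^4\ge\min_iy_i^2$ on the sphere. The clip therefore remains inactive. Every ratio $y_i^2/y_j^2$ tends to one, so the flow converges to a point $n^{-1/2}(\pm1,\dots,\pm1)$, which has sharpness $n^{a/2}$.

Choose $s$ so that both flows are within $\varepsilon/3$ of their limits. By Proposition 1 and Gronwall's inequality, for large $\mu$ the solution of (5) is within $\varepsilon/3$ of the second flow at time $s$. Theorem 4 then gives the conclusion for small $\eta$. ∎
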